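\documentclass[a4paper,12pt]{article}
\usepackage[ruled]{algorithm2e}
\usepackage{times,enumerate,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{examp}{Example}
\newenvironment{example}{\begin{examp}\rm}{\hfill$\Box$\end{examp}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par\medskip}

\newcommand{\Var}{\textit{Var}}
\newcommand{\Forget}{{\sf Forget}}
\newcommand{\len}{{\rm len}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\VarEQ}{\textsc{var-equivalence}}
\newcommand{\VarIND}{\textsc{var-independence}}
\newcommand{\VarWeak}{\textsc{var-weak}}
\newcommand{\VarStrong}{\textsc{var-strong}}
\newcommand{\VarEnt}{\textsc{var-entailment}}
\newcommand{\VarMatch}{\textsc{var-match}}
\newcommand{\VarSize}{\textsc{var-size}}
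\newcommand{\VarShrink}{\textsc{var-shrink}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\coNP}{\textup{co-NP}}
\newcommand{\coWP}{\textup{co-W[P]}}
\newcommand{\TP}[1]{\ensuremath{\Theta_{#1}^{\rm P}}}
\newcommand{\SP}[1]{\ensuremath{\Sigma_{#1}^{\rm P}}}

\title{Forgetting in Tractable Propositional Fragments:\\
SETH-Tight Exponents and the Length of the Result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang showed that four problems comparing results of forgetting are co-NP-complete for Horn, renamable Horn and q-Horn theories. We refine this theorem for every number $k\ge1$ of forgotten atoms. On inputs of length $N$, the problems take time $O(N^{k+2})$ for Horn and renamable Horn theories and $O(N^{2k+1})$ for q-Horn theories. Under the Strong Exponential Time Hypothesis (SETH), both exponents are optimal for every fixed $k$. With parameter $k$, the problems are co-W[P]-complete.

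We then consider the case in which no candidate result is supplied. Deciding whether the result has a CNF with at most $s$ literal occurrences, for $s$ in unary, is in \TP2 for the three fragments and in \TP3 for arbitrary CNF theories. The previous bounds for Horn and CNF theories were \SP2 and \SP3. Deciding whether forgetting increases the length of a shortest equivalent CNF is \TP2-complete and \TP3-complete, respectively.
\end{abstract}

\section{Introduction}

Forgetting, introduced by Lin and Reiter \cite{LR}, removes a set $V$ of atoms from a knowledge base $\Sigma$ and keeps all consequences about the other atoms. We write $\Forget(\Sigma,V)$ for the result. Following Lang, Liberatore and Marquis \cite{LLM}, Wang \cite{Wang} studied six questions about theories $\Pi$ and $\Sigma$:
\begin{itemize}
\item[(1)] [\VarIND] $\Forget(\Pi,V)\equiv\Pi$;
\item[(2)] [\VarStrong] $\Forget(\Sigma,V)\models\Pi$;
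\item[(3)] [\VarWeak] $\Pi\models\Forget(\Sigma,V)$;
\item[(4)] [\VarMatch] $\Pi\equiv\Forget(\Sigma,V)$;
\item[(5)] [\VarEnt] $\Forget(\Pi,V)\models\Forget(\Sigma,V)$;
\item[(6)] [\VarEQ] $\Forget(\Pi,V)\equiv\Forget(\Sigma,V)$.
\end{itemize}
We call (3)--(6) the \emph{comparison problems}. The main theorem of \cite{Wang} says that, for Horn, renamable Horn (ren-Horn) and q-Horn theories, they are \coNP-complete, while (1) and (2) are tractable. The same paper forgets $k$ atoms from $m$ clauses by an algorithm with the bound $O(m^{2^k})$. We strengthen these results in two ways.

Firstly, we determine how the cost depends on $k=|V|$. Delete from the clauses all literals outside $V$, and let $\mu$ be the largest size of a minimally unsatisfiable set of the remaining clauses, or $1$ if there is none. For every fixed set of remaining clauses, and for theories that are q-Horn outside $V$, the comparison problems take time $O(N^{\mu+1})$ on inputs of length $N$. Under SETH this exponent is optimal (Theorem~\ref{thm:pattern}). Table~\ref{tab} lists the consequences. In particular, under SETH, q-Horn theories are strictly harder than Horn theories for each fixed $k\ge2$.

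\begin{table}[t]
\centering\small
\caption{The four comparison problems. The exponents are for fixed $k=|V|\ge1$. They are unconditional upper bounds and are optimal under SETH.}\label{tab}
\medskip
\begin{tabular}{l|c|c|c|c}
 & Krom & Horn/ren-Horn & q-Horn & q-Horn outside $V$\\ \hline
Wang \cite{Wang} & P & \coNP-c & \coNP-c & --\\
Exponent of $N$ & $2$ & $k+2$ & $2k+1$ & $2^k+1$\\
Parameter $k$ & P & \coWP-c & \coWP-c & \coWP-c
\end{tabular}
\end{table}

Secondly, \VarMatch\ presupposes that a candidate $\Pi$ is at hand, and we remove this assumption. Let $\len(\varphi)$ be the least number of literal occurrences in a CNF equivalent to $\varphi$. We consider
\begin{itemize}
\item[(7)] [\VarSize] $\len(\Forget(\Sigma,V))\le s$, where $s$ is given in unary;
\item[(8)] [\VarShrink] $\len(\Forget(\Sigma,V))\le\len(\Sigma)$.
\end{itemize}
Guessing $\Pi$ and solving \VarMatch\ puts \VarSize\ in \SP2 for Horn theories and in \SP3 for CNF theories. These bounds, due to Liberatore \cite{Ghosts}, are the best we know of. We lower them to \TP2, even for q-Horn theories, and to \TP3. Hence neither earlier bound is tight unless the polynomial hierarchy collapses. We also prove that \VarShrink\ is complete for \TP2 and \TP3, respectively (Theorem~\ref{thm:size}).

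Section~\ref{sec:pre} fixes notation. Section~\ref{sec:forget} contains the algorithm and the main results. Section~\ref{sec:related} discusses related work and gives an application to constraint languages, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Clauses and theories}

A \emph{clause} is a set of literals with no complementary pair, and $\Box$ is the empty clause. A \emph{(CNF) theory} $\Sigma$ is a finite set of clauses. Its atoms form $\Var(\Sigma)$, and $\|\Sigma\|$ is its number of literal occurrences. For a set $B$ of atoms and a clause $e$, we write $B\to e$ for $\bigvee_{b\in B}\neg b\lor e$. An interpretation is identified with its set of true atoms. The models of $\Forget(\Sigma,V)$ are the interpretations that agree outside $V$ with a model of $\Sigma$.

A \emph{prime implicate} is an inclusion-minimal entailed clause. Resolution generates all prime implicates, and a shortest CNF for a formula consists of prime implicates. The prime implicates of $\Forget(\Sigma,V)$ are those of $\Sigma$ that avoid $V$.

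\subsection{Horn theories and their variants}

Let $Q$ and $H$ be disjoint sets of atoms. A \emph{$QH$-clause} has the form $B\to e$, where $B\subseteq H$ and $e$ is either an atom of $H$ or a clause of at most two literals over $Q$, possibly $\Box$. A theory is \emph{q-Horn} if, after the polarity of some atoms is reversed, it consists of $QH$-clauses for some $Q,H$. It is \emph{ren-Horn} if one can take $Q=\emptyset$, and \emph{Horn} if moreover no polarity is reversed. It is \emph{Krom} if each clause has at most two literals. A Horn theory is \emph{acyclic} if the arcs from the negative atoms of each clause to its positive atom form no cycle.

We use the following facts.
\begin{enumerate}[(F1)]
\item For a q-Horn theory, a suitable renaming and sets $Q,H$ can be found in linear time \cite{BHS}, and satisfiability is decidable in linear time \cite{BCH}. Deleting clauses or literals preserves each of the classes above, so entailment of a clause also takes linear time.
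\item A resolvent of $QH$-clauses is a $QH$-clause \cite[Proposition~1]{Wang}. Thus, if $\Sigma$ consists of $QH$-clauses, every prime implicate of $\Forget(\Sigma,V)$ is one.
\item The \emph{implication graph} of a Krom theory without $\Box$ has arcs $\neg l\to l'$ and $\neg l'\to l$ for each clause $l\lor l'$, where $l=l'$ is allowed. The theory is unsatisfiable iff some atom and its negation are reachable from each other \cite{APT}.
\end{enumerate}

\subsection{Complexity notions}

Time is measured on a random access machine. The input length $N$ counts clauses, literal occurrences and elements of $V$. SETH \cite{IP} states that for every $\varepsilon>0$ there is a $d$ such that $d$-SAT on $n$ atoms cannot be solved in time $O(2^{(1-\varepsilon)n})$.

A problem with parameter $k$ is \emph{fixed-parameter tractable} if it is solvable in time $f(k)N^{O(1)}$ for a computable $f$. It is in W[P] if this can be done with $f(k)\log N$ nondeterministic bits, and \coWP\ consists of the complements of such problems. Deciding whether a circuit accepts an input with exactly $d$ ones is W[P]-complete with parameter $d$ \cite{FG}. Restrictions on instances are treated as promises.

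The class \TP{j+1} consists of the problems solvable in polynomial time with logarithmically many queries to a \SP{j} oracle. Given two lists of instances of a \SP{j}-complete problem, deciding whether the first has more yes-instances than the second is \TP{j+1}-complete \cite{LM}. By complementation, the same holds with ``at least as many''.

\section{Forgetting}\label{sec:forget}

\subsection{Basic properties}

Split a clause $c$ into its \emph{shadow} $c^V$, made of the literals over $V$, and its \emph{residue} $c^-=c\setminus c^V$. Put $\Sigma^V=\{c^V\mid c\in\Sigma\}$ and $\Sigma^-=\{c^-\mid c\in\Sigma\}$. We say that $\Sigma$ is \emph{q-Horn outside $V$} if $\Sigma^-$ is q-Horn.

\begin{lemma}\label{lem:clause}
$\Forget(\Sigma,V)\models c$ iff $\Sigma\models c^-$.
\end{lemma}
\begin{proof}
A model of $\Sigma$ falsifying $c^-$ can be changed on $V$ to falsify $c$. Conversely, a model of $\Forget(\Sigma,V)$ falsifying $c$ agrees outside $V$ with a model of $\Sigma$, which falsifies $c^-$.
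\end{proof}

\begin{definition}
For a theory $\Gamma$, let $\mu(\Gamma)$ be the largest cardinality of a minimally unsatisfiable subset of $\Gamma\cup\{\Box\}$.
\end{definition}

The next lemma combines classical arguments for Horn and Krom theories; see \cite{AK} for the latter.

\begin{lemma}\label{lem:mu}
Over $k\ge1$ atoms, the maximum of $\mu(\Gamma)$ is
\begin{enumerate}[(i)]
\item $k+1$ for Horn and for ren-Horn theories,
\item $2k$ for Krom and for q-Horn theories,
\item $2^k$ for arbitrary theories.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider first an unsatisfiable Krom theory on $q$ atoms, without $\Box$. By (F3) there are simple paths from some $x$ to $\neg x$ and back. Follow the first path until an atom is met for the second time, necessarily with the opposite sign. This uses at most $q$ clauses, and they entail $\neg x$. The second path gives at most $q$ clauses entailing $x$. So some $2q$ or fewer clauses are unsatisfiable.

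Now let $\Gamma$ be an unsatisfiable set of $QH$-clauses, with $|Q|+|H|\le k$. Let $D\subseteq H$ be the set of atoms obtained by forward chaining with the clauses $B\to h$, $h\in H$. At most $|H|$ clauses are needed to derive $D$. The clauses $e$ over $Q$ such that $(B\to e)\in\Gamma$ for some $B\subseteq D$ are unsatisfiable, since otherwise $D$ together with a model of them would satisfy $\Gamma$. Hence $\Gamma$ has an unsatisfiable subset of size at most $|H|+\max(1,2|Q|)$. This is at most $k+1$ if $Q=\emptyset$, and at most $2k$ in general. Renaming does not affect $\mu$. For (iii), one falsified clause for each interpretation gives an unsatisfiable subset.

The bounds (i) and (ii) are attained by
\begin{align*}
\Gamma_k^{\rm H}&=\{p_1,\ p_1\to p_2,\ \ldots,\ p_{k-1}\to p_k,\ \neg p_k\},\\
\Gamma_k^{\rm K}&=\{p_i\to p_{i+1},\ p_{i+1}\to p_i\mid i<k\}\cup\{p_1\lor p_k,\ \neg p_1\lor\neg p_k\}.
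\end{align*}
Both are unsatisfiable. After any clause is removed, there is a model whose values along $p_1,\ldots,p_k$ change at most once. The $2^k$ clauses mentioning all atoms attain (iii).
\end{proof}

\subsection{A shadow-based algorithm}

Algorithm~\ref{alg} forgets all atoms of $V$ at once. It rests on the connection between existential quantification and minimal unsatisfiability, which is known from the work of Kleine B\"uning, Zhao and Bubeck \cite{KZB}.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A theory $\Sigma$, a set $V$ of atoms, an integer $\mu\ge\mu(\Sigma^V)$}
\Output{A CNF for $\Forget(\Sigma,V)$}
\ForEach{nonempty $S\subseteq\Sigma$ with $|S|\le\mu$}{
 $d\leftarrow\bigcup_{c\in S}c^-$\;
 \If{$S^V$ is unsatisfiable and $d$ has no complementary pair}{output $d$\;}
}
\caption{Forgetting by shadows}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:alg}
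Algorithm~\ref{alg} inspects at most $|\Sigma|^\mu$ sets, and its output is equivalent to $\Forget(\Sigma,V)$.
\end{proposition}
\begin{proof}
Each inspected set is the image of a map $\{1,\ldots,\mu\}\to\Sigma$. An interpretation $M$ falsifies $\Forget(\Sigma,V)$ iff $\Gamma_M=\{c^V\mid c\in\Sigma,\ M\not\models c^-\}$ is unsatisfiable. In that case take a minimally unsatisfiable subset of $\Gamma_M$. For each of its elements choose a clause $c$ with that shadow and $M\not\models c^-$. These clauses form an inspected set, whose $d$ is falsified by $M$ and is output. Conversely, if $M$ falsifies the clause output for $S$, then $S^V\subseteq\Gamma_M$.
\end{proof}

\begin{proposition}\label{prop:time}
Suppose an integer $\mu\ge\mu(\Pi^V),\mu(\Sigma^V)$ is given. If $\Pi$ and $\Sigma$ are q-Horn, the comparison problems take time $O(N^{\mu+1})$, and \VarStrong\ and \VarIND\ take time $O(N^2)$. If they are only q-Horn outside $V$, these bounds hold with an extra factor $2^k$.
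\end{proposition}
\begin{proof}
By (F1), testing $S^V$ for satisfiability and testing whether $\Pi$ or $\Sigma$ entails a clause take time $O(N)$ in the first case. In the second case they take time $O(2^kN)$, by trying all assignments to $V$. Lemma~\ref{lem:clause} solves \VarStrong, and so \VarIND, with at most $N$ tests. Both \VarWeak\ and \VarEnt\ hold iff $\Pi$ entails every clause output by Algorithm~\ref{alg}. The other two problems are conjunctions of the preceding ones.
\end{proof}

\begin{example}\label{ex}
Let $\{g_1,\ldots,g_\mu\}$ be a minimally unsatisfiable theory over $V$. Let $A_1,\ldots,A_\mu$ be disjoint nonempty sets of atoms outside $V$, and put $\Delta=\{a\to g_i\mid 1\le i\le\mu,\ a\in A_i\}$. An interpretation satisfies $\Forget(\Delta,V)$ iff it is disjoint from some $A_i$. Thus
\begin{equation}\label{eq:prod}
\Forget(\Delta,V)\equiv\{\neg a_1\lor\cdots\lor\neg a_\mu\mid a_1\in A_1,\ldots,a_\mu\in A_\mu\}.
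\end{equation}
These are all the prime implicates, and none follows from the others. So every equivalent CNF has at least $\prod_i|A_i|$ clauses. Take $\Gamma_k^{\rm H}$ or $\Gamma_k^{\rm K}$ and sets $A_i$ of equal size. With Proposition~\ref{prop:alg}, forgetting a fixed number $k\ge1$ of atoms from $m$ clauses requires $\Theta(m^{k+1})$ clauses in the worst case for Horn theories, and $\Theta(m^{2k})$ for q-Horn theories.
\end{example}

\subsection{Complexities}

\subsubsection{Arbitrary patterns}

The lower bounds use the familiar device of splitting the inputs of a circuit into blocks and listing the assignments to each block \cite{Williams,FG}. The product (\ref{eq:prod}) will range over $\mu$ blocks. One more block is handled inside $\Pi$, which accounts for the additional $1$ in the exponent.

\begin{lemma}\label{lem:circuit}
Let $\mu\ge1$. Let $C$ be a circuit whose inputs are split into possibly empty blocks $X_0,\ldots,X_\mu$ of size at most $\ell$. Take an atom $a_{i,\alpha}$ for each $i\ge1$ and each assignment $\alpha$ to $X_i$, and an atom $z$. In time $2^\ell(|C|+\mu)^{O(1)}$ one can construct an acyclic theory $D$, with clauses of the forms $u\to w$ and $u\land v\to w$, such that for all $\alpha_1,\ldots,\alpha_\mu$,
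\[
D\models a_{1,\alpha_1}\land\cdots\land a_{\mu,\alpha_\mu}\to z
\quad\mbox{iff}\quad
C(\beta,\alpha_1,\ldots,\alpha_\mu)=0\mbox{ for all }\beta .
\]
\end{lemma}
\begin{proof}
Write $\neg C$ as a circuit $C'$ of binary AND and OR gates over the input literals. Introduce an atom $[l]$ for each literal $l$ over $X_1,\ldots,X_\mu$, with the clause $a_{i,\alpha}\to[l]$ whenever $l$ is over $X_i$ and true under $\alpha$. Introduce atoms $t,f$ and the clauses $a_{1,\alpha}\to t$.

For each assignment $\beta$ to $X_0$ take a fresh copy of the gates of $C'$. In it, read a literal over $X_0$ as $t$ if it is true under $\beta$, and as $f$ otherwise. Join the outputs of the copies by AND gates, and let the final output imply $z$. Encode a gate $w=u\land v$ by $u\land v\to w$, and a gate $w=u\lor v$ by $u\to w$ and $v\to w$.

In the least model of $D\cup\{a_{1,\alpha_1},\ldots,a_{\mu,\alpha_\mu}\}$, induction on the gates shows that copy $\beta$ evaluates $C'$ at $(\beta,\alpha_1,\ldots,\alpha_\mu)$. The claim follows.
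\end{proof}

An instance $(\Pi,\Sigma,V)$ has \emph{pattern} $\Gamma$ if $V=\Var(\Gamma)$, both $\Pi$ and $\Sigma$ are q-Horn outside $V$, and $\Pi^V\cup\Sigma^V\subseteq\Gamma\cup\{\Box\}$.

\begin{theorem}\label{thm:pattern}
The following holds for each comparison problem.
\begin{enumerate}[(i)]
\item For every fixed theory $\Gamma$, the instances with pattern $\Gamma$ can be solved in time $O(N^{\mu(\Gamma)+1})$. Under SETH they cannot be solved in time $O(N^{\mu(\Gamma)+1-\varepsilon})$ for any $\varepsilon>0$.
\item Let $\cal G$ be a recursively enumerable class of theories. On instances with a pattern in $\cal G$, and with parameter $|V|$, the problem is fixed-parameter tractable if $\mu$ is bounded on $\cal G$, and \coWP-complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership. The deterministic bounds are Proposition~\ref{prop:time}. A failed entailment is witnessed by one input clause or by one set $S$ of Algorithm~\ref{alg}. As $|S|\le2^k$ suffices, the witness has $O(2^k\log N)$ bits, and it is checked in time $2^kN^{O(1)}$. This gives membership in \coWP.

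Hardness. Let $\{g_1,\ldots,g_\mu\}\subseteq\Gamma\cup\{\Box\}$ be minimally unsatisfiable, with $\mu=\mu(\Gamma)$. Given a circuit $C$, take $D$ from Lemma~\ref{lem:circuit}, on atoms outside $V=\Var(\Gamma)$, and put
\begin{equation}\label{eq:red}
\Pi=D\cup\{\neg z\},\qquad
\Sigma=\Pi\cup\{a_{i,\alpha}\to g_i\mid\mbox{all }i,\alpha\}.
\end{equation}
This instance has pattern $\Gamma$. We have $\Forget(\Pi,V)\equiv\Pi$. By (\ref{eq:prod}), $\Forget(\Sigma,V)$ is $\Pi$ together with all clauses $\neg a_{1,\alpha_1}\lor\cdots\lor\neg a_{\mu,\alpha_\mu}$. So each comparison problem asks whether $\Pi$ entails all these clauses. Since every clause of $D$ has exactly one positive literal, $\Pi$ entails such a clause iff $D$ derives $z$ from its atoms. By Lemma~\ref{lem:circuit}, the answer is yes iff $C$ is unsatisfiable.

(i) Let $C$ be a $d$-CNF on $n$ atoms, and use blocks of size at most $\lceil n/(\mu+1)\rceil$. The instance is built in time $2^{n/(\mu+1)}n^{O(1)}$. An $O(N^{\mu+1-\varepsilon})$ algorithm, where we may assume $\varepsilon<1$, would solve $d$-SAT in time $2^{(1-\varepsilon/(\mu+1))n}n^{O(1)}$ for every $d$. This contradicts SETH.

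(ii) Suppose we must decide whether a circuit $C_0$ with $n\ge2$ inputs accepts an input with exactly $d\ge1$ ones. Enumerate $\cal G$ until some $\Gamma$ with $\mu(\Gamma)\ge d$ appears. Let $X_1,\ldots,X_d$ have $\lceil\log_2n\rceil$ inputs each, and let the other blocks be empty. Let $C$ check that these blocks name $d$ distinct inputs of $C_0$, and that $C_0$ accepts when exactly those inputs are true. Both $|V|$ and the time for finding $\Gamma$ are computable functions of $d$, and $2^\ell\le2n$. So (\ref{eq:red}) is a parameterized reduction from the complement of a W[P]-complete problem.
\end{proof}

Taking for $\Gamma$ all clauses over $k$ atoms gives the last column of Table~\ref{tab}.

\subsubsection{Horn theories and their variants}

\begin{theorem}\label{thm:horn}
Let $k=|V|\ge1$. The following holds for each comparison problem.
\begin{enumerate}[(i)]
\item It can be solved in time $O(N^{k+2})$ for Horn and ren-Horn theories, and in time $O(N^{2k+1})$ for q-Horn theories.
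\item Under SETH, neither exponent can be lowered for any fixed $k$. This holds even for clauses of at most three literals and, in the first case, for acyclic Horn theories.
\item With parameter $k$, it is \coWP-complete for each of the three fragments.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership. The shadows of a theory belong to the same fragment as the theory. Apply Lemma~\ref{lem:mu}, Proposition~\ref{prop:time} and Theorem~\ref{thm:pattern}.

Hardness. With $\Gamma=\Gamma_k^{\rm H}$, the theories (\ref{eq:red}) are acyclic Horn. With $\Gamma=\Gamma_k^{\rm K}$, they are q-Horn for $Q=V$. In both cases clauses have at most three literals. So the reductions of Theorem~\ref{thm:pattern} give (ii), and with ${\cal G}=\{\Gamma_k^{\rm H}\mid k\ge1\}$ they give (iii).
\end{proof}

With one input per block, (\ref{eq:red}) is a polynomial reduction and recovers the \coNP-hardness proved in \cite{Wang}. It also settles the exponent of the two tractable problems.

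\begin{corollary}
For Horn, ren-Horn and q-Horn theories, \VarStrong\ and \VarIND\ take time $O(N^2)$. Under SETH the exponent is optimal for every fixed $k\ge1$.
\end{corollary}
\begin{proof}
The upper bound is in Proposition~\ref{prop:time}. For $\mu=1$ and $g_1=\Box$, the proof of Theorem~\ref{thm:pattern}(i) excludes time $O(N^{2-\varepsilon})$ for deciding $\Pi\models\Sigma$ on Horn theories. Let $V$ consist of fresh atoms and let $p\in V$. Then $\Pi\models\Sigma$ iff $\Forget(\Pi,V)\models\Sigma$, iff $\Pi\cup\{p\to c\mid c\in\Sigma\}$ is independent of $V$.
\end{proof}

\subsubsection{Krom theories}

\begin{proposition}
For Krom theories the comparison problems take time $O(N^2)$. Under SETH the exponent is optimal for every fixed $k\ge1$.
\end{proposition}
\begin{proof}
Test satisfiability first. A satisfiable Krom theory entails $l\lor l'$ iff its implication graph has a path from $\{\neg l,\neg l'\}$ to $\{l,l'\}$. A search from every literal therefore tabulates all entailed clauses of at most two literals in time $O(N^2)$. By (F2) and Lemma~\ref{lem:clause}, these tables decide all four problems.

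Under SETH, no $O(n^{2-\varepsilon})$ algorithm decides whether two lists $A,B$ of $n$ Boolean vectors of dimension $\lceil\log^2n\rceil$ contain an orthogonal pair $u\in A$, $v\in B$ \cite{Williams}. Use an atom for each list entry and each coordinate $j$. With $u$ ranging over $A$, $v$ over $B$, and $p$ in a fresh set $V$, put
\[
\Pi=\{u\to j\mid u_j=1\}\cup\{j\to v\mid v_j=1\},\qquad
\Sigma=\Pi\cup\{u\to p,\ p\to v\mid\mbox{all }u,v\}.
\]
Each comparison problem asks whether $\Pi\models u\to v$ for all $u,v$, that is, whether no pair is orthogonal.
\end{proof}

\subsection{The length of the result}

\begin{theorem}\label{thm:size}
\begin{enumerate}[(i)]
\item For Horn, ren-Horn and q-Horn theories, \VarSize\ is in \TP2 and \VarShrink\ is \TP2-complete.
\item For CNF theories, \VarSize\ is in \TP3 and \VarShrink\ is \TP3-complete.
\end{enumerate}
\end{theorem}

Put $F=\Forget(\Sigma,V)$. Both upper bounds follow one plan. We define certificates that carry a polynomially bounded score, and find the optimal score by binary search. Once that score is known, the equivalence of $F$ with a short theory can be verified without the quantifier alternation that \VarMatch\ would add.

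\subsubsection{q-Horn theories}

Let $\cl$ be a closure operator on a finite set $U$. A set $Z$ \emph{respects} an implication $A\Rightarrow B$ if $A\not\subseteq Z$ or $B\subseteq Z$. A \emph{basis} is a set of implications $A\Rightarrow B$ with $B\subseteq\cl(A)$ such that every set respecting all of them is closed. A \emph{ladder} is a sequence $X_1,\ldots,X_t$ of non-closed sets with
\[
\cl(X_i\cap X_j)\subseteq X_j\quad\mbox{for all }i<j.
\]
Its \emph{weight} is $\sum_i|U\setminus X_i|$. The next lemma recasts the refinement step of the Horn learning algorithm of Angluin, Frazier and Pitt \cite{AFP} as an extremal principle.

\begin{lemma}\label{lem:ladder}
\begin{enumerate}[(i)]
\item If there is a basis of $b$ implications, every ladder has length at most $b$.
\item If $X_1,\ldots,X_t$ is a ladder of maximum weight, the implications $X_i\Rightarrow\cl(X_i)$ form a basis.
\end{enumerate}
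\end{lemma}
\begin{proof}
(i) Each $X_i$ violates an implication of the basis. If $X_i$ and $X_j$, $i<j$, both violated $A\Rightarrow B$, then $B\subseteq\cl(X_i\cap X_j)\subseteq X_j$, a contradiction.

(ii) Suppose a non-closed set $Y$ respects all these implications. If $\cl(X_i\cap Y)\subseteq Y$ for all $i$, appending $Y$ gives a heavier ladder, since $Y\ne U$. Otherwise take the least $i$ for which the inclusion fails, and put $Z=X_i\cap Y$. Then $Z$ is not closed, and $Z\ne X_i$ because $Y$ respects $X_i\Rightarrow\cl(X_i)$. For $j>i$ we have $\cl(Z\cap X_j)\subseteq\cl(X_i\cap X_j)\subseteq X_j$. For $h<i$ we have
\[
\cl(X_h\cap Z)\subseteq\cl(X_h\cap X_i)\cap\cl(X_h\cap Y)\subseteq X_i\cap Y=Z.
\]
So replacing $X_i$ by $Z$ gives a heavier ladder.
\end{proof}

Let $\Sigma$ be satisfiable and q-Horn. Renaming preserves $\len$ and commutes with forgetting, so assume that $\Sigma$ consists of $QH$-clauses. The models of $F$ need not be closed under intersection. To obtain a closure operator, we treat short clauses as additional elements.

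Put $H'=H\setminus V$ and $Q'=Q\setminus V$. Let $K$ be the set of clauses of at most two literals over $Q'$, including $\Box$, and let $U=H'\cup K$. Reading atoms as unit clauses, define
\[
\cl(Z)=\{e\in U\mid \Sigma\cup Z\models e\}\qquad(Z\subseteq U).
\]
This closure operator is computable in polynomial time by (F1). It is unchanged if $\Sigma$ is replaced by $F$. By (F2), each prime implicate of $F$ has the form $A\to e$ with $A\subseteq H'$ and $e\in\cl(A)$.

\begin{lemma}\label{lem:qhorn}
\begin{enumerate}[(i)]
\item If $\len(F)\le s$, then $\cl$ has a basis of at most $s+|K|^2$ implications.
\item If the implications $X_i\Rightarrow\cl(X_i)$, $1\le i\le t$, form a basis and $B_i=X_i\cap H'$, then $F$ is equivalent to
$T=\{B_i\to e\mid 1\le i\le t,\ e\in\cl(B_i)\setminus B_i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A shortest CNF $G$ for $F$ consists of at most $s$ prime implicates. Take $A\Rightarrow\{e\}$ for each clause $A\to e$ of $G$, and $\{d,d'\}\Rightarrow\cl(\{d,d'\})$ for all $d,d'\in K$. Let $Z$ respect them. If $\Box\in Z$, then $Z=U$ is closed.

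Otherwise $Z\cap K$ is closed under resolution and under weakening within $K$. So it is satisfiable and contains every clause of $K$ that it entails. For each model $I\subseteq Q'$ of $Z\cap K$, the interpretation $(Z\cap H')\cup I$ satisfies $Z$. It also satisfies each clause $A\to e$ of $G$, because $A\subseteq Z$ implies $e\in Z$. Every element of $U\setminus Z$ is false in one of these interpretations. Hence $Z$ is closed.

(ii) Clearly $F\models T$. For $M\subseteq H'\cup Q'$, put $Z_M=\{e\in U\mid M\models e\}$. Suppose $M\models T$. We show that $Z_M$ respects the basis.

Let $X_i\subseteq Z_M$. Then $B_i\subseteq M$, so $\cl(B_i)\subseteq Z_M$. For $M'=(\cl(B_i)\cap H')\cup(M\cap Q')$ it follows that
\[
X_i\cup\cl(B_i)\subseteq Z_{M'}\subseteq Z_M .
\]
If $A\to e$ is a prime implicate of $F$ and $A\subseteq M'$, then $e\in\cl(A)\subseteq\cl(B_i)$, so $M'\models e$. Thus $M'$ satisfies $F$ and $X_i$, which gives $\cl(X_i)\subseteq Z_{M'}\subseteq Z_M$.

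So $Z_M$ is closed. Therefore $M$ satisfies every prime implicate of $F$.
\end{proof}

\begin{proposition}\label{prop:qlen}
For q-Horn $\Sigma$, the number $\min(\len(F),s+1)$ can be computed in time polynomial in $N+s$ with $O(\log(N+s))$ queries to an \NP\ oracle.
\end{proposition}
\begin{proof}
If $\Sigma$ is unsatisfiable, return $0$. Otherwise put $b=s+|K|^2$. Ladders can be recognized in polynomial time, so one query tells whether there is a ladder of length $b+1$. If so, return $s+1$, which is correct by Lemmas~\ref{lem:ladder}(i) and~\ref{lem:qhorn}(i).

If not, all ladders have length at most $b$, since prefixes of ladders are ladders. Find their maximum weight $w\le b|U|$ by binary search. For $s'\le s$, ask whether there are a ladder of weight $w$ and a set $G$ of $QH$-clauses outside $V$ with $\|G\|\le s'$ and $G\equiv T$. Here $T$ is built from the ladder as in Lemma~\ref{lem:qhorn}(ii). This is an \NP\ query, because $G$ and $T$ are q-Horn. Every ladder of weight $w$ gives $T\equiv F$, so the answer is yes iff $\len(F)\le s'$. A binary search on $s'$ finishes the computation.
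\end{proof}

\subsubsection{CNF theories}

For arbitrary theories we use the halving argument from exact learning \cite{BCGKT} and Sipser's hashing lemma \cite{Sipser}. As above, a single optimization replaces the polynomially many rounds of the learning algorithm.

\begin{proposition}\label{prop:clen}
For any theory $\Sigma$, the number $\min(\len(F),s+1)$ can be computed in time polynomial in $N+s$ with $O(\log(N+s))$ queries to a \SP2 oracle.
\end{proposition}
\begin{proof}
Let $X=\Var(\Sigma)\setminus V$ and $n=|X|$. Encode the theories $G$ over $X$ with $\|G\|\le s$ by strings of a polynomial length $r$, so that every string decodes in polynomial time to such a theory. For a set $S$ of interpretations over $X$, let $W(S)\subseteq\{0,1\}^r$ consist of the codes whose theories agree with $F$ on $S$. The values of $F$ on $S$ can be found with an \NP\ oracle. Given these values, membership in $W(S)$ is decidable in polynomial time.

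Let $q$ be the least positive integer with $2^q\ge8(qr+n+1)$, and put $t=qr+n+1$. For $j\ge1$, a tuple $g=(g_1,\ldots,g_t)$ of linear maps $\mathbb F_2^{qr}\to\mathbb F_2^j$ \emph{separates $A\subseteq\mathbb F_2^{qr}$ at level $j$} if each $a\in A$ has an $i$ with $g_i(a)\notin g_i(A\setminus\{a\})$. At levels $0$ and $-1$, by convention, a dummy tuple separates the empty set and nothing else. Then:
\begin{itemize}
\item[(a)] a set separated at level $j$ has at most $t2^j$ elements;
\item[(b)] any $2^n$ or fewer sets, each of size at most $2^{j-1}$, are separated at level $j$ by a common tuple.
\end{itemize}
For $j\le0$ both statements concern only empty sets. For $j\ge1$, (a) holds because $a\mapsto(i,g_i(a))$ is injective. For (b), a random linear map makes a given $a$ collide with another element of its set with probability below $1/2$. So a random tuple fails with probability at most $2^n2^{qr}2^{-t}<1$.

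A \emph{certificate} is a triple $(S,j,g)$ with $j\ge-1$ such that $g$ separates the Cartesian power $W(S)^q$ at level $j$. Its \emph{cost} is $|S|+j$. A failure of separation is witnessed by at most $t+1$ elements, so certificates can be recognized in polynomial time with an \NP\ oracle. By (b), there is one with $S=\emptyset$ and cost $qr+1$. Certificates of at most this cost have polynomial size. Hence binary search with a \SP2 oracle finds the minimum cost $\lambda$.

For $s'\le s$, ask whether there exist
\begin{itemize}
\item a certificate $(S,j,g)$ of cost $\lambda$ with $j\ge1$,
\item a theory $G$ over $X$ with $\|G\|\le s'$, and
\item a tuple $g'$ separating $(D_M)^q$ at level $j-2$ for all $M\subseteq X$, where $D_M$ consists of the codes in $W(S)$ that disagree with $G$ on $M$.
\end{itemize}
Given the values of $F$ on $S$, the last condition is in \coNP. So this is a \SP2 query. We claim that its answer is yes iff $\len(F)\le s'$.

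Suppose the answer is yes. If $G$ and $F$ disagreed on some $M$, then $D_M=W(S\cup\{M\})$, and $(S\cup\{M\},j-2,g')$ would be a certificate of cost below $\lambda$. Hence $G\equiv F$.

Conversely, let $G\equiv F$ be over $X$ with $\|G\|\le s'$, and take any certificate $(S,j,g)$ of cost $\lambda$. A code of $G$ lies in $W(S)$, so $j\ge1$. By (a), every $A\subseteq W(S)$ with $|A|\le|W(S)|/2$ satisfies
\[
|A^q|\le t2^{j-q}\le2^{j-3}.
\]
For each $M$, the set $W(S)$ is the disjoint union of $W(S\cup\{M\})$ and $D_M$. If the first part were at most half of $W(S)$, then (b) at level $j-2$ would give a certificate of cost below $\lambda$. So every $D_M$ is less than half of $W(S)$, and (b) supplies $g'$. This proves the claim, and a binary search on $s'$ completes the proof.
\end{proof}

\subsubsection{Completeness}

Let $B$ be a theory over a set $U$ of atoms such that $U$ is a model. A \emph{key} is a subset of $U$ contained in no other model $M\subseteq U$. Let $\kappa(B,U)$ be the least size of a key. This number is additive over unions on disjoint sets of atoms. Keys were used for the hardness of minimization by Maier \cite{Maier}, and their general form is studied as \emph{defining sets} in \cite{HM}. We need a version with exact values.

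\begin{lemma}\label{lem:key}
From $\Phi=\exists x_1\ldots x_n\forall\bar y\,\neg\psi$, with $\psi$ in CNF, one can construct $(B,U)$ in polynomial time such that $\kappa(B,U)=n$ if $\Phi$ is true and $\kappa(B,U)=n+1$ otherwise. If each clause of $\psi$ has at most one positive literal over $\bar y$, then $B$ is Horn.
\end{lemma}
\begin{proof}
Let $U$ consist of $\bar y$, an atom $w$, and atoms $x_i^0,x_i^1$ for $i\le n$. Put into $B$ all clauses $w\land x_i^b\to x_i^{1-b}$ and $w\to y$, for $y$ in $\bar y$. For each clause $c$ of $\psi$ add a clause $c^*$. It is obtained by replacing each literal $x_i$ by $\neg x_i^0$ and each $\neg x_i$ by $\neg x_i^1$, and adding $w$ if $c$ has no positive literal over $\bar y$. The claim about Horn theories is immediate.

The sets $U$ and $U\setminus\{x_i^0,x_i^1\}$ are models, so a key meets every pair. For an assignment $\alpha$ put $R_\alpha=\{x_i^{\alpha_i}\mid i\le n\}$. Then $R_\alpha\cup\{w\}$ is a key. So $\kappa\in\{n,n+1\}$, and $\kappa=n$ iff some $R_\alpha$ lies in no model omitting $w$. When $w$ is false, only the clauses $c^*$ matter, and the atoms $x_i^b$ occur only negatively in them. Hence such a model exists iff $\psi(\alpha,\bar y)$ is satisfiable.
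\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:size}:}
Membership. Propositions~\ref{prop:qlen} and~\ref{prop:clen} cover \VarSize. For \VarShrink, apply them with $s=\|\Sigma\|$, once to $V$ and once to $\emptyset$, and compare the answers.

Hardness. Truth of the formulas $\Phi$ of Lemma~\ref{lem:key} is \SP2-complete. With at most one positive $\bar y$-literal per clause it is \NP-complete. Indeed, it is in \NP\ because $\psi(\alpha,\bar y)$ is then Horn. Moreover, $c_1\land\cdots\land c_m$ is satisfiable iff $\Phi$ is true for
\[
\psi=\{\neg l\lor y_j\mid j\le m,\ l\in c_j\}\cup\{\neg y_1\lor\cdots\lor\neg y_m\}.
\]
Take two lists of such formulas, containing $a$ and $a'$ true ones. By \cite{LM}, deciding $a\ge a'$ is \TP3-hard in general and \TP2-hard in the restricted case. After adding false formulas and unused variables, the lists have equal length and all formulas have the same $n$.

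Apply Lemma~\ref{lem:key} on disjoint sets of atoms, and let $(B,U)$ and $(B',U')$ be the unions for the two lists. Add to $U$ two fresh atoms that occur in no clause of $B$. Every key must contain both. For $\kappa=\kappa(B,U)$ and $\kappa'=\kappa(B',U')$ we now have $a\ge a'$ iff $\kappa\le\kappa'+2$.

Put $R=\|B\|+\|B'\|+|U|+1$ and $L=2R+1$. With fresh atoms $p,z_j,z_j',o_j$, let
\[
\Sigma=B\cup B'\cup\{U\to p\}\cup\{p\to z_j,\ U'\to z_j'\mid 1\le j\le L\}\cup\{o_1,\ldots,o_R\}.
\]
This theory is Horn in the restricted case. Let $V$ contain all its atoms except those of $U$ and the $z_j$. Then $F\equiv B\cup\{U\to z_j\mid 1\le j\le L\}$. We claim that
\begin{align*}
L(\kappa+1)&\le\len(F)\le L(\kappa+1)+R,\\
L(\kappa'+3)+R&\le\len(\Sigma)\le L(\kappa'+3)+2R.
\end{align*}
For the upper bounds, replace the bodies of $U\to z_j$ in $F$ and of $U'\to z_j'$ in $\Sigma$ by smallest keys. This preserves equivalence in the presence of $B$ and $B'$, respectively.

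For the lower bounds, consider either theory, and let $v$ be one of its atoms $z_j,z_j',o_j$. The all-true interpretation is a model and ceases to be one when $v$ is made false. So a shortest equivalent CNF contains a clause $C_v\to v$, with $C_v$ a set of atoms. These clauses are distinct for distinct $v$.

In the case of $F$, the set $C_{z_j}\cap U$ is a key. Otherwise a model $M\subsetneq U$ of $B$ containing it, together with all $z_i$ for $i\ne j$, would satisfy $F$ and falsify the clause. This gives $\len(F)\ge L(\kappa+1)$. In the case of $\Sigma$, the set $C_{z_j'}\cap U'$ is a key for the same reason, making all atoms outside $U'\cup\{z_j'\}$ true. Also $C_{z_j}\ne\emptyset$, since making only $z_j$, $p$ and one of the two fresh atoms of $U$ false gives a model. Hence $\len(\Sigma)\ge L(\kappa'+1)+2L+R$, as claimed.

Since $L>2R$, the claim shows that $\len(F)\le\len(\Sigma)$ iff $\kappa\le\kappa'+2$.\hfill\rule{2mm}{2mm}

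\medskip
The classes \TP2 and \TP3 are closed under complement, so we obtain:

\begin{corollary}
Unless the polynomial hierarchy collapses, \VarSize\ is neither \SP2-hard for q-Horn theories nor \SP3-hard for CNF theories.
\end{corollary}

\section{Related Work}\label{sec:related}

\subsection{Restricted equivalence and constraint languages}

The \coNP-completeness of \VarEQ\ for Horn theories goes back to Fl\"ogel, Kleine B\"uning and Lettmann \cite{FKL}; see also \cite{Common}. Bova, Chen and Valeriote \cite{BCV} classified the problem, as equivalence of primitive positive formulas, for every finite set $\Lambda$ of Boolean relations. It is in P, \coNP-complete or $\Pi_2^{\rm P}$-complete. That classification places no bound on the number of forgotten atoms. Our construction gives its parameterized counterpart, in which item (ii) is new. A \emph{$\Lambda$-theory} is a conjunction of relations of $\Lambda$ applied to atoms.

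\begin{theorem}
Let $\Lambda$ be a finite set of Boolean relations. Then \VarEQ\ for $\Lambda$-theories is
\begin{enumerate}[(i)]
\item in {\rm P}, if $\Lambda$ is preserved by a near-unanimity operation or by $x\oplus y\oplus z$;
\item otherwise \coWP-complete with parameter $|V|$, if $\Lambda$ is preserved by $\land$ or by $\lor$;
\item otherwise \coNP-complete for every fixed $|V|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item (i) is in \cite{BCV}. In case (iii), $\Lambda$ is not Horn, dual Horn, bijunctive or affine, so plain equivalence is \coNP-hard \cite{BHRV}. Membership follows by trying all assignments to $V$.

For (ii), assume by duality that $\land$ preserves $\Lambda$. Then $\Lambda$-theories can be rewritten as Horn theories on the same atoms, which gives membership.

For hardness we use Post's lattice \cite{BCRV}. A clone containing $\land$ either contains $x\land(y\lor z)$ or lies in the clone generated by $\land,0,1$. A finite language preserved by $x\land(y\lor z)$ is preserved by a near-unanimity operation. Thus every operation preserving $\Lambda$ preserves $u\land v\to w$. By the Galois correspondence \cite{BCRV}, this clause, and hence $u\to w$, is definable by a $\Lambda$-theory with existentially quantified auxiliary atoms. Equalities in such a definition can be removed by substitution, as the clause forces no two coordinates to be equal.

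We must keep the number of forgotten auxiliary atoms small. Let $\exists\bar y\,\varphi(a,p,\bar y)$ define $a\to p$. By closure under $\land$, the three models $(0,0),(0,1),(1,1)$ have least witnesses $\bar y$, and these increase in this order. So each coordinate of $\bar y$ agrees on the three models with one of $0,a,p,1$. Substitute $c_0,a,p,c_1$ accordingly. The resulting $\Lambda$-theory $\theta(a,p,c_0,c_1)$ entails $a\to p$, and is equivalent to it when $c_0=0$ and $c_1=1$.

Take the circuit $C$ from the proof of Theorem~\ref{thm:pattern}(ii), with $\mu=d$, and its theory $D$. Obtain $\Pi$ by replacing each clause of $D$ by its definition, with fresh auxiliary atoms that are \emph{not} forgotten. Obtain $\Sigma$ by adding all $\theta(a_{i,\alpha},p_i,c_0,c_1)$ and a definition of $p_1\land\cdots\land p_d\to z$ with $O(d)$ auxiliary atoms. Let $V$ consist of these last atoms, the $p_i$, and $c_0,c_1$. Then $|V|=O(d)$, and $\Forget(\Sigma,V)$ is $\Pi$ together with all clauses $a_{1,\alpha_1}\land\cdots\land a_{d,\alpha_d}\to z$. By Lemma~\ref{lem:circuit}, it is equivalent to $\Pi$ iff $C$ is unsatisfiable.
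\end{proof}

\subsection{Formulas with few existential variables}

With $\Pi$ empty, \VarWeak\ is the evaluation of a $\forall\exists$ formula. Eriksson et al.\ \cite{ELOOPR} evaluate quantified CNF formulas with $k$ existential variables by inspecting $m^{2^k}$ tuples of clauses. They prove W[1]-hardness for unbounded clause length and fixed-parameter tractability for bounded clause length. Grigorjew and Lampis \cite{GL} sharpen the dependence on $k$ in the bounded case. A related W[1]-hardness result, for clause-deletion backdoors to Horn, appears in \cite{Backdoors}. Theorem~\ref{thm:horn} shows that a Horn premise $\Pi$ makes the problem \coWP-complete already for Horn clauses of three literals.

\subsection{Size after forgetting}

Liberatore \cite{Ghosts} proved that \VarSize\ is $\mathrm{D}^{\rm P}$-hard and in \SP2 for Horn theories, and $\mathrm{D}_2^{\rm P}$-hard and in \SP3 for CNF theories. He argued that the length after forgetting should be compared with the minimum length before forgetting, and accordingly proved hardness for inputs that are already minimal. \VarShrink\ makes the same comparison for unrestricted inputs. Our hardness proof uses that freedom, whereas our upper bounds hold in both settings.

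\section{Concluding Remarks}\label{sec:end}

For theories that are q-Horn outside the forgotten atoms, the cost of comparing results of forgetting is governed by the largest minimally unsatisfiable set of shadows. This turns the \coNP-completeness theorem of \cite{Wang} into exponents that are tight under SETH for every fixed number $k\ge1$ of forgotten atoms. We have also shown that deciding whether a short result exists needs only logarithmically many oracle calls at the level of \VarMatch.

We have not proved \VarSize\ itself complete for a class. For Horn theories it is now known to be $\mathrm{D}^{\rm P}$-hard and in \TP2, and for CNF theories $\mathrm{D}_2^{\rm P}$-hard and in \TP3. Closing these gaps remains open. Our upper bounds also need $s$ in unary and do not cover a bound written in binary.

\end{document}
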